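# Checking EG Properties of Finitely Branching Presburger Counter Systems using Until Queries: A Sharp Threshold on Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to check CTL properties of a counter system is to strengthen its guards with a formula and pass the result to a reachability analyzer. Such a call is an *until query*. We ask whether a black box that answers every until query on a finitely branching system is enough to solve **EG** properties. It is not. We construct an acyclic system on which all until queries have computable Presburger answers, while termination from a given state is undecidable. We then allow queries to use $k$ read-only integer parameters. Given an $m$-dimensional Presburger family of states that meets every cycle of the refined system, **EG** can in general be computed from these queries if and only if $k\ge\max(1,m)$. Moreover, no fixed $k$ guarantees that the solution is Presburger definable. The negative results hold even when every state has at most two successors and actions only increment, reset and copy counters.

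**Index Terms:** Counter systems, CTL properties, reachability, Presburger arithmetic, undecidability.

## 1 Introduction

A Presburger counter system is a finite automaton with counters, whose guards and actions are formulas of linear integer arithmetic. Reachability in these systems is undecidable, but tools such as FAST [3] often compute exact reachability sets. It is therefore attractive to reduce other verification problems to reachability.

Acharya, Vasanta Lakshmi and Komondoor [1] do this for CTL. They *refine* a system by conjoining a formula to all of its guards, and call a reachability analyzer on the result. One call solves an "until" property. For a "global" property $\mathbf{EG}\phi$ they give an iterative routine, and they note that it can diverge on systems where the reachability analyzer succeeds. In this paper we determine whether a better routine could close this gap.

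### 1.1 Problem statement

Suppose the black box works perfectly on a system $M$: it returns the solution of $\mathbf{E}(\phi\,\mathbf{U}\,\psi)$ for all Presburger formulas $\phi$ and $\psi$. Can we compute the solution of $\mathbf{EG}\phi$? If not, how much more must the black box do?

We measure the extra power by the number of *parameters* in a query, that is, additional counters that no transition modifies. For an illustration, consider one counter that is repeatedly decreased by 1 or by 2. The routine of [1] diverges on this system. With a parameter $p$, we can ask from which states the counter can reach a value of at least $p$. No state can do so for every $p$, and there are no cycles, so all traces are finite.

### 1.2 Overview of the approach

An infinite trace either visits infinitely many states or contains a cycle. Under finite branching, one parameter detects the first case. If an $m$-dimensional family of states meets all cycles, then $m$ parameters detect the second, because they can name the state to which we wish to return.

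Our main work is to show that neither number can be reduced. We build systems with *work steps*, which simulate a two-counter machine, and *drops*, which jump to any state at a sufficiently lower level. To reach a target, a state can drop straight to the lowest level at which the target occurs. An until query therefore observes work steps only at levels selected by a Presburger function. We arrange that simulations are short at every such selection of levels, although they can be arbitrarily long elsewhere. Infinite traces depend on the long simulations.

### 1.3 Contributions

All of the following results concern finitely branching systems.

- We give an acyclic system on which all until queries without parameters are computable, but the set of states satisfying $\mathbf{EG}\,\mathit{true}$ is $\Pi^0_1$-complete (Theorem 4). So no algorithm closes the gap noted in [1].
- For each $k\ge1$ we give a system with $k+5$ counters on which all until queries with $k$ parameters are computable, but $\mathbf{EG}\,\mathit{true}$ is not Presburger definable and emptiness of $\mathbf{EG}\phi$ is undecidable (Theorem 7).
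- We show that $\max(1,m)$ parameters are sufficient, and in the worst case necessary, when an $m$-dimensional family meeting all cycles of the refined system is given (Theorem 8). Necessity holds even for deterministic actions that generate a finite monoid.

Section 2 fixes notation and Section 3 gives the positive result. Section 4 develops the tools for the two constructions in Sections 5 and 6. Section 7 derives the threshold and discusses its scope, and Section 8 covers related work. The longer proofs are in Appendix A.

## 2 Notation and Terminology

### 2.1 Counter systems and temporal properties

A *counter system* $M$ has $d$ counters, a finite set $Q\subseteq\mathbb N$ of control states, and finitely many transitions with Presburger guards and actions. Its state set is $S=\mathbb N^d\times Q$, and its one-step relation $R\subseteq S\times S$ is Presburger definable. Throughout, systems are *finitely branching*: each state has finitely many successors. We write $\prec$ for the lexicographic order on $S$, with the control state compared last.

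A *trace* is a sequence of states joined by steps of $R$, and its length is its number of steps. A *cycle* is a finite trace of positive length whose first and last states coincide, counter values included.

A state satisfies $\mathbf E(\phi\,\mathbf U\,\psi)$ if some finite trace from it ends in $\psi$ and has all earlier states in $\phi$. It satisfies $\mathbf{EG}\phi$ if some infinite trace from it stays in $\phi$. The *solution* of a property is the set of states satisfying it.

The *refinement* $M_\phi$ is obtained by conjoining $\phi$ to every guard. The solution of $\mathbf E(\phi\,\mathbf U\,\psi)$ is $\mathit{pre}^*(M_\phi,\psi)$, the set of states that reach $\psi$ in $M_\phi$. The solution of $\mathbf{EG}\phi$ is the set of states with an infinite trace in $M_\phi$.

### 2.2 Queries and cuts

**Definition 2.1 (Query).** A *$k$-query* is a pair of Presburger sets $\phi,\psi\subseteq\mathbb N^k\times S$. Its *answer* is
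$$\{(p,s): s\models\mathbf E(\phi_p\,\mathbf U\,\psi_p)\},$$
where $\phi_p=\{s:(p,s)\in\phi\}$ and likewise for $\psi_p$. A system is *$k$-solvable* if some algorithm returns a Presburger formula for the answer to each $k$-query on it.

**Definition 2.2 (Cut).** A *cut of dimension $m$* of a system is a finite list of Presburger partial functions $\sigma_1,\dots,\sigma_r$ from $\mathbb N^m$ to $S$, such that every cycle contains a value of some $\sigma_i$.

For an acyclic system, the empty list is a cut of every dimension. Every system has a cut of dimension $d$, with one function for each control state. Unused arguments can be added to both queries and cuts.

**Definition 2.3 (Elementary system).** A system is *elementary* if each state has at most two successors, and each action sets every counter to $0$, to the old value of a counter, or to such a value plus $1$.

The linear parts of these actions generate a finite monoid. Elementary systems therefore belong to the class of Finkel and Leroux [2], on which FAST operates.

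### 2.3 Facts that we use

Presburger arithmetic is decidable, and its definable sets are the semilinear sets [4]. We use two standard consequences. Definable subsets of $\mathbb N$ are ultimately periodic. Definable partial functions are *piecewise affine*: the domain is a finite union of sets, on each of which the function agrees with an affine map with rational coefficients.

We fix a deterministic two-counter machine $U$, with initial control state $q_0$ and halting control state $q_h$, such that
$$H=\{e\in\mathbb N: U\text{ halts when started with counters }(e,0)\}$$
is $\Sigma^0_1$-complete [5]. Each instruction changes at most one counter, by $1$. The machine stops only in $q_h$.

## 3 Global Properties from Until Queries

### 3.1 Approach

Algorithm 1 first finds the states that reach infinitely many states. It then adds the states that reach a cycle, using the parameters to record a state of the cut.

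> **Algorithm 1**
>
> **Input:** a system $M$, a formula $\phi$, and a cut $\sigma_1,\dots,\sigma_r$ of $M_\phi$ of dimension $m$.
>
> **Output:** the solution of $\mathbf{EG}\phi$.
>
> 1. Let $\mathit{Big}(p,s)$ be the answer to $\mathbf E(\phi\ \mathbf U\ \text{some counter is at least }p)$.
> 2. Set $X(s)\gets\forall p.\ \mathit{Big}(p,s)$.
> 3. For each $i$, let $\mathit{Hit}_i(p,s)$ be the answer to $\mathbf E(\phi\ \mathbf U\ \text{the state is }\sigma_i(p))$.
> 4. For each $i$, set $X(s)\gets X(s)\vee\exists p,t,t'.\ t=\sigma_i(p)\wedge\mathit{Hit}_i(p,s)\wedge\phi(t)\wedge R(t,t')\wedge\mathit{Hit}_i(p,t')$.
> 5. Return $X$.

### 3.2 Correctness

**Theorem 1.** *If $M$ is $\max(1,m)$-solvable, then Algorithm 1 returns the solution of $\mathbf{EG}\phi$.*

*Proof.* Line 2 gives the states that reach infinitely many states in $M_\phi$. These have infinite traces, by finite branching and König's lemma. Line 4 adds the states that reach a value of some $\sigma_i$ lying on a cycle. Since the list is a cut, these are exactly the states that reach a cycle of $M_\phi$. Conversely, every infinite trace visits infinitely many states or contains a cycle. ∎

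**Corollary 1.1.** *On a 1-solvable system, it is decidable whether a given state satisfies $\mathbf{EG}\phi$.*

*Proof.* Test the state against the formula of line 2. If the test fails, the state reaches finitely many states in $M_\phi$. Enumerate them and search for a cycle. ∎

## 4 Shallow Systems

We will prove solvability through a stronger property, which also lets us pass to elementary systems.

### 4.1 Initial subrelations

A relation $R'\subseteq R$ is *initial* if it keeps an initial segment of the successors of each state. That is, $(s,t)\in R'$, $(s,t')\in R$ and $t'\prec t$ together imply $(s,t')\in R'$. A refinement keeps all or none of the successors of a state, so its relation is initial.

**Definition 4.1 (Shallow system).** A system is *$k$-shallow* if the following holds for all Presburger sets $R'\subseteq\mathbb N^k\times S\times S$ and $\psi\subseteq\mathbb N^k\times S$ such that each $R'_p$ is an initial subrelation of $R$. There is a bound $D$, independent of $p$, such that every state that reaches $\psi_p$ along $R'_p$ does so within $D$ steps.

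**Lemma 2.** *In a $k$-shallow system, for $R'$ and $\psi$ as above, one can compute a Presburger formula for $\{(p,s):s\text{ reaches }\psi_p\text{ along }R'_p\}$. In particular, the system is $k$-solvable.*

*Proof.* Start from $\psi$ and repeatedly add predecessors, keeping $p$ as a free variable. Each iterate is Presburger. The sequence stabilizes by round $D$, and stabilization is decidable. ∎

### 4.2 Passing to elementary systems

Let $\beta(s)$ be the largest counter value in any successor of $s$, or $0$ if there is no successor. This is a Presburger function. Let $\mathit{box}(s)$ be the finite set of states whose counters are all at most $\beta(s)$, and let $o$ be the $\prec$-least state.

The system $M^\flat$ has $2d$ counters. Its states are the pairs $[s,t]\in S\times S$, and it has two kinds of steps.

- **Scan:** $[s,t]\to[s,t^+]$, where $t$ and $t^+$ are consecutive elements of $\mathit{box}(s)$ in the order $\prec$.
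- **Jump:** $[s,t]\to[t,o]$, where $(s,t)\in R$.

Apart from changing the control state, a scan at most increments one counter and resets the later ones. A jump copies and resets counters. So $M^\flat$ is elementary.

**Lemma 3.**

1. *A state $s$ has an infinite trace in $M$ iff $[s,o]$ has one in $M^\flat$, iff some $[s,t]$ has one.*
2. *The jumps of a cycle of $M^\flat$ form a cycle of $M$, and the former cycle visits $[s,o]$ for every state $s$ of the latter.*
3. *If $M$ is $k$-shallow, then $M^\flat$ is $k$-solvable.*

The intuition for part 3 is that a refinement of $M^\flat$ can interrupt a scan, but it then loses all later successors as well. What remains is an initial subrelation of $R$. The proof is in Appendix A.1.

## 5 Acyclic Systems Need a Parameter

### 5.1 The system $\mathcal A$

The counters of $\mathcal A$ are $n,f,w,c_1,c_2,u,v$, in this order. We call $f$ the *fuel*. The control states are $\mathit{dec}$, $\mathit{end}$, and those of $U$. A state is *valid* if
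$$1\le f\le n,\qquad 1\le w\le n,\qquad c_1,c_2,v\le n,\qquad u\le 2f .$$
A step is permitted only if its source and target are both valid. The valid states with a given $n$ form the finite *slice* $n$. The state $\mathit{entry}(n,f)$ has control state $\mathit{dec}$, $w=n$, and $c_1=c_2=u=v=0$.

There are three kinds of steps.

- **Work.** Add $1$ to $u$, add $f$ to $v$, and apply the matching row of the table below. Other counters are unchanged.
- **Advance.** From control state $\mathit{end}$, go to $\mathit{entry}(2n,f+1)$.
- **Drop.** Go to any state of the same slice whose fuel is at most $f-2$.

| Control state | $w$ | Effect |
|---|---|---|
| $\mathit{dec}$ | even | halve $w$ |
| $\mathit{dec}$ | odd | set $(c_1,c_2,w)\gets(\frac{w-1}{2},0,n)$ and go to $q_0$ |
| state of $U$ other than $q_h$ | even | halve $w$ and run one instruction of $U$ on $c_1,c_2$ |
| any state of $U$ | odd | go to $\mathit{end}$ |

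The system is finitely branching. It is acyclic because each step increases $(n,-f,u)$ lexicographically. We record two further properties.

**(A1)** In slice $n$ at fuel $f$, there are at most $\min(2f,n/f)$ consecutive work steps. This follows from the bounds on $u$ and $v$.

**(A2)** Let $n=2^j(2e+1)$. Work steps lead from $\mathit{entry}(n,f)$ to control state $\mathit{end}$ iff $U$ can perform $j$ steps on input $e$, $f\ge j+1$, and $(2j+2)f\le n$.

Indeed, such a trace has $j+1$ steps that decode $e$, then $j$ simulation steps, then one final step. The two inequalities are the bounds on $u$ and $v$. The bounds on $c_1$ and $c_2$ hold because $e+j\le n$.

### 5.2 Properties of $\mathcal A$

**Theorem 4.** *The system $\mathcal A$ is 0-shallow. Both $\mathcal A$ and the elementary system $\mathcal A^\flat$ are acyclic and 0-solvable, and in both the solution of $\mathbf{EG}\,\mathit{true}$ is $\Pi^0_1$-complete.*

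Crossing a slice by work steps alone gains one unit of fuel, while crossing it with a drop loses at least one. So the fuel can last forever only if $U$ never halts.

An until query cannot see this. Within a slice, the lowest fuel of a target state is either bounded or proportional to $n$, and in both cases (A1) keeps the simulation short. Across slices, a target that is met after many advances recurs periodically, so a drop could have reached it earlier. The proof is in Appendix A.2.

## 6 Cycles Need Many Parameters

Fix $k\ge1$. We now use levels with $k+1$ coordinates, and allow a long simulation only when the level points close to one particular irrational direction. A family of levels described by $k$ parameters cannot approach that direction.

### 6.1 The system $\mathcal B_k$

Let $r_1=2$. For $2\le i\le k$, let $r_i=\pi_i/2^{\lfloor\log_2\pi_i\rfloor}$, where $\pi_2,\dots,\pi_k$ are distinct primes greater than $3$. Put $\theta_i=\log_6r_i\in(0,1)$. By unique factorization, $1,\theta_1,\dots,\theta_k$ are linearly independent over $\mathbb Q$.

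The counters of $\mathcal B_k$ are $n,b,a_1,\dots,a_k,x,y,z$, in this order, and its control states are those of $U$. We call $n$ the *input* and $\ell=(b,a_1,\dots,a_k)$ the *level*. Levels are ordered lexicographically. A state is *valid* if
$$1\le n\le z\le b,\qquad 1\le a_i<b\ \ (1\le i\le k),\qquad x<b,\qquad b\le y<6b .$$
Again, steps connect only valid states. No step changes $n$. The state $\mathit{start}(n,\ell)$ has control state $q_0$ and $(x,y,z)=(0,b,n)$.

There are three kinds of steps.

- **Work.** The control state is not $q_h$, and the guard is
$$x<a_i\iff y<r_ib\qquad(2\le i\le k).\tag{1}$$
The level is unchanged, and
$$(x',y')=\begin{cases}(x+a_1,\ 2y)&\text{if }y<3b,\\ (x+a_1-b,\ y/3)&\text{if }y\ge3b\text{ and }3\mid y.\end{cases}\tag{2}$$
The step also runs one instruction of $U$, taking the exponents of $2$ and $3$ in $z$ as its counters, and then multiplies $z$ by $7$. Thus $2z\le z'\le21z$.
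- **Restart.** From control state $q_h$, go to $\mathit{start}(n,\ell)$.
- **Drop.** Go to any valid state with the same input and a lower level.

These relations are Presburger, since the zero tests of $U$ become divisibility tests on $z$. The system is finitely branching because $b$ never increases.

### 6.2 Levels that allow long simulations

On a logarithmic scale, rule (2) rotates $y/b$ by the irrational angle $\theta_1$. The counter $x$ must follow this rotation additively, and guard (1) forces $a_i$ to mark the position of $r_i$. A long sequence of work steps therefore certifies that the level is an accurate table of logarithms.

**Lemma 5.** *For every $\varepsilon>0$ there is a $T$ with the following property. If $T$ consecutive work steps are possible at input $n$ and level $(b,a_1,\dots,a_k)$, then $n/b\le\varepsilon$ and $|a_i/b-\theta_i|\le\varepsilon$ for all $i$.*

**Lemma 6.** *Let $\lambda$ be a Presburger partial function from $\mathbb N^k\times\mathbb N$ to $\mathbb N^{k+1}$. There is a $T$ such that, for all $(p,n)$ in its domain, $T$ consecutive work steps are impossible at input $n$ and level $\lambda(p,n)$.*

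Both lemmas apply to work steps from *arbitrary* valid states. This matters because a query is not restricted to reachable states. The proofs are in Appendix A.3.

### 6.3 Properties of $\mathcal B_k$

Let $\phi^e$ be the formula $n=2^e$. In $\mathcal B_k^\flat$, it refers to the first component of $[s,t]$.

**Theorem 7.** *The system $\mathcal B_k$ is $k$-shallow. Each of $\mathcal B_k$ and the elementary system $\mathcal B_k^\flat$ has the following properties.*

1. *It is $k$-solvable.*
2. *Its refinement by $\phi^e$ has a cut of dimension $k+1$, computable from $e$.*
3. *The solution of $\mathbf{EG}\phi^e$ is nonempty iff $e\in H$.*
4. *The solution of $\mathbf{EG}\,\mathit{true}$ is not Presburger definable.*

An infinite trace eventually stops dropping, and must then repeat a halting computation of $U$. Shallowness comes from applying Lemma 6 to the lowest level of the target. The proof is in Appendix A.4.

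## 7 The Number of Parameters

### 7.1 The threshold

**Theorem 8.** *Let $k,m\ge0$. The following are equivalent.*

1. *There is an algorithm that, given a finitely branching $k$-solvable system $M$, a formula $\phi$, a cut of $M_\phi$ of dimension $m$, and a black box for $k$-queries on $M$, returns a Presburger formula for the solution of $\mathbf{EG}\phi$.*
2. *$k\ge\max(1,m)$.*

*If $k<\max(1,m)$, then statement 1 fails even when $M$ is restricted to one fixed elementary system.*

*Proof.* Theorem 1 shows that statement 2 implies statement 1.

If $k=0$, take $\mathcal A^\flat$ with $\phi=\mathit{true}$ and the empty cut. By Theorem 4, the required formula does not exist.

If $1\le k<m$, take $\mathcal B_k^\flat$ with $\phi^e$ and the cut from Theorem 7. On this system the black box can be replaced by an ordinary algorithm. Testing the returned formula for satisfiability would then decide $H$. ∎

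**Corollary 8.1.** *On finitely branching systems with $d$ counters, $d$-solvability implies that every $\mathbf{EG}\phi$ has a computable Presburger solution. For $d\ge6$, $(d-5)$-solvability does not even imply that $\mathbf{EG}\,\mathit{true}$ is Presburger definable.*

*Proof.* Use the cut of dimension $d$ for the first claim, and $\mathcal B_{d-5}$ for the second. ∎

### 7.2 Discussion

The lower bounds place no restriction on what an algorithm does between queries. In particular, they cover algorithms that also enumerate and accelerate flattenings, as the routine of [1] does.

They do depend on the form of the queries. As in [1], a refinement adds the same formula to every guard. We make no claim about black boxes that must also succeed after individual transitions are deleted or writable counters are added. Also, the algorithms that answer queries on our systems are those of Lemmas 2 and 3. We do not claim that FAST itself terminates on them.

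The threshold is exact in terms of the dimension of the cut. In terms of the number $d$ of counters, Corollary 8.1 places it between $d-4$ and $d$. Our elementary systems use $2k+10$ counters to defeat $k$ parameters, so for them the gap is about a factor of two. We leave these two gaps open.

## 8 Related Work

The question comes from Acharya et al. [1]. They give sufficient conditions for termination of their routine, extending the treatment of flat and trace-flattable systems by Demri et al. [6]. Their example of divergence has an empty solution, so it shows a limitation of that routine only.

Algorithm 1 is a direct adaptation of known ideas. Recording a state to detect a cycle is the liveness-to-safety translation of Biere, Artho and Schuppan [7], which was extended to infinite-state systems in [8]. Cut points go back to Floyd [9]. When the whole binary reachability relation is available, Dang and Ibarra [10], To and Libkin [11], and Bergsträßer et al. [12] decide the existence of infinite traces without assuming finite branching. In our terms, that assumption corresponds to queries with $d$ parameters. Our contribution is the lower bounds.

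The closest negative results concern lossy systems. Mayr [13] proves that, for lossy counter machines, termination from a given state is decidable and termination from all states is not. For lossy channel systems, Baier, Bertrand and Schnoebelen [14, Section 3.2] derive the known computability of the **EX**/**EU** fragment from a general convergence theorem. They point out that the solution of an inevitability property nevertheless cannot be computed. Our drops are modeled on losses. Restarting a halted simulation, so that an infinite trace eventually contains a faithful one, is also taken from this literature.

In those lossy models the terminating states form a downward closed set. That set is therefore semilinear or regular, and membership in it is decidable. Theorem 4 shows that both definability and decidability can fail while all until queries remain computable. Theorem 7 shows that definability can still fail with any fixed number of parameters. We know of no earlier result of either kind.

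Henzinger, Majumdar and Raskin [15] classify systems by which symbolic iterations converge, starting from finitely many fixed observables. Shallowness instead requires convergence for all Presburger targets and refinements.

Finally, $M^\flat$ is a variant of the usual first-child, next-sibling encoding of trees. Lemma 5 is a finite version of the classical principle that the coding of an irrational rotation determines its angle and interval lengths [16].

## Appendix A: Proofs of Theorems

### A.1 Proof of Lemma 3

Scans strictly increase the second component within a finite box. So every cycle of $M^\flat$ contains a jump, and every infinite trace contains infinitely many. The jumps form a trace of $M$. Conversely, a step $s\to t$ of $M$ is simulated by scanning from $[s,o]$ to $[s,t]$ and jumping. This proves parts 1 and 2.

For part 3, let $(\phi,\psi)$ be a $k$-query on $M^\flat$. Let $\mathit{Clear}_p(s,t,t')$ be the Presburger formula stating that

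- $t,t'\in\mathit{box}(s)$ and $t\preceq t'$, and
- $[s,t'']\in\phi_p$ for every $t''\in\mathit{box}(s)$ with $t\preceq t''\prec t'$.

Define
$$R'_p=\{(s,t)\in R:\mathit{Clear}_p(s,o,t)\wedge[s,t]\in\phi_p\},$$
$$\psi'_p=\{s:\exists t.\ \mathit{Clear}_p(s,o,t)\wedge[s,t]\in\psi_p\}.$$
Each $R'_p$ is initial. Splitting a trace at its jumps shows that $[s,o]$ satisfies $\mathbf E(\phi_p\,\mathbf U\,\psi_p)$ iff $s$ reaches $\psi'_p$ along $R'_p$. Lemma 2 computes a formula $P(p,s)$ for this condition.

From an arbitrary state, a witnessing trace either consists of scans only or has a first jump. So $[s,t]$ satisfies $\mathbf E(\phi_p\,\mathbf U\,\psi_p)$ iff $[s,t]\in\psi_p$ or
$$\exists t'.\ \mathit{Clear}_p(s,t,t')\wedge\Big([s,t']\in\psi_p\ \vee\ \big([s,t']\in\phi_p\wedge R(s,t')\wedge P(p,t')\big)\Big).$$
This is a Presburger formula for the answer. ∎

### A.2 Proof of Theorem 4

**The solution is $\Pi^0_1$-complete.** By König's lemma, a state has an infinite trace iff it has traces of all finite lengths. This is a $\Pi^0_1$ condition, in both $\mathcal A$ and $\mathcal A^\flat$.

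For hardness, let $s_e=\mathit{entry}(2^7(2e+1),8)$. Suppose $e\notin H$. We have $2(j+1)^2\le2^j$ for all $j\ge7$. Hence (A2) gives an infinite trace through the states $\mathit{entry}(2^j(2e+1),j+1)$, $j\ge7$.

Now suppose $U$ halts on $e$ after $h$ steps. Slices are finite and $\mathcal A$ is acyclic. So an infinite trace from $s_e$ would visit a state $\mathit{entry}(2^j(2e+1),f_j)$ for every $j\ge7$. For $j>h$, (A2) forces a drop in that slice, which gives $f_{j+1}\le f_j-1$. This cannot hold for all large $j$. Thus $s_e\models\mathbf{EG}\,\mathit{true}$ iff $e\notin H$.

**The system is 0-shallow.** Fix an initial Presburger relation $R'$ and a Presburger set $\psi$. All traces below follow $R'$. Invalid states have no incoming or outgoing steps, so we may ignore them.

For a Presburger set $\chi$, let $g_\chi(n)$ be the least fuel of a state of $\chi$ in slice $n$, if there is one. This function is Presburger, hence piecewise affine, and its values are positive. On each piece, either $g_\chi$ is bounded or $g_\chi(n)/n$ is bounded away from zero. So there is an integer $C_\chi\ge1$ such that, on the whole domain,
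$$g_\chi(n)\le C_\chi\quad\text{or}\quad g_\chi(n)\ge n/C_\chi.\tag{3}$$

**Claim A.** *A state that reaches $\chi$ without advances does so, without advances, within $2C_\chi+3$ steps.*

Let $s$ be such a state in slice $n$, and put $g=g_\chi(n)$. Fuel does not increase within a slice, so the fuel of $s$ is at least $g$.

If it is $g$ or $g+1$, a trace to $\chi$ cannot drop. It consists of work steps, and by (A1) and (3) there are at most $2C_\chi+2$ of them.

Otherwise the fuel is at least $g+2$, and we may assume $s\notin\chi$. Let $\mu$ be the $\prec$-least state of the slice that reaches $\chi$ without advances. Its fuel is $g$, so $s\to\mu$ is a drop of $\mathcal A$. The first step $s\to s'$ of the given trace satisfies $\mu\preceq s'$. Since $R'$ is initial, it contains $s\to\mu$. Applying the previous case to $\mu$ proves the claim.

**Claim B.** *There is an $L_0$ such that every state that reaches $\psi$ does so with at most $L_0$ advances.*

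Put $C=C_\psi$ and $Z=\{n:g_\psi(n)\text{ is defined and at most }C\}$. This set is ultimately periodic, say with period $N\ge1$ from $K$ onward. Let $I=\max(K,N,C+1)$. Choose $L_0\ge I+N+C+2$ such that $2^L>C(L+1)$ for all $L\ge L_0$.

Consider a trace to $\psi$ that starts in slice $n_0$ and has $L\ge L_0$ advances. After its $i$th advance it is at $\mathit{entry}(n_i,f_i)$, where $n_i=2^in_0$ and $f_i\le n_0+i$. Its last state lies in $\psi$, so
$$g_\psi(n_L)\le f_L\le(L+1)n_0<n_L/C .$$
By (3), $n_L\in Z$.

The sequence $2^i\bmod N$ is periodic from index $N$ onward, with period at most $N$. So there is an $i$ with $I\le i<I+N$ and $2^i\equiv2^L\pmod N$. Both $n_i$ and $n_L$ are at least $K$, hence $n_i\in Z$. Let $\mu$ be a state of $\psi$ in slice $n_i$ with fuel at most $C$.

We show that the trace has fuel at least $C+2$ throughout slice $n_i$. If not, then $f_{i+1}\le C+2\le i+1$. Whenever $1\le j<L$ and $f_j\le j$, (A2) forces a drop in slice $n_j$, because $2^j$ divides $n_j$. Then $f_{j+1}\le f_j-1$. Induction from $j=i+1$ gives
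$$f_L\le C+2-(L-i-1)\le0,$$
which contradicts validity.

Now let $s=\mathit{entry}(n_i,f_i)$, and let $s'$ be the next state on the trace. The control state of $s$ is $\mathit{dec}$, so $s'$ is in the same slice. Both have fuel at least $C+2$. Hence $s\to\mu$ is a drop and $\mu\prec s'$. Since $R'$ is initial, it contains this drop. We obtain a trace to $\psi$ with $i<L_0$ advances, which proves the claim.

To finish, let $P_h$ be the set of states that reach $\psi$ with at most $h$ advances. These are the states that reach $\chi_h$ without advances, where $\chi_0=\psi$ and
$$\chi_{h+1}=\psi\cup\{s:s\text{ has an advance in }R'\text{ into }P_h\}.$$
By Claim A and induction, every $\chi_h$ and $P_h$ is Presburger, and the states of $P_h$ reach $\psi$ within a bounded number of steps. By Claim B, $P_{L_0}$ contains every state that reaches $\psi$. So $\mathcal A$ is 0-shallow.

The remaining assertions follow from Lemmas 2 and 3. ∎

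### A.3 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Choose $\gamma>0$ with $3\gamma\le\varepsilon$ and $\gamma<\min(\theta_i,1-\theta_i)$ for all $i$. Since $\theta_1$ is irrational, there is a $W\ge1$ such that, for every $\eta$, the points $\eta+t\theta_1\bmod1$ with $0\le t\le W$ meet every open subinterval of $[0,1)$ of length $\gamma$. Choose $T>W$ with $2W/T\le\gamma$ and $2^{-T}\le\varepsilon$.

Consider $T$ consecutive work steps, with counter values $x_t,y_t,z_t$ for $0\le t\le T$. First, $b\ge z_T\ge2^Tn$, so $n/b\le\varepsilon$.

Put $\xi_t=x_t/b$ and $\eta_t=\log_6(y_t/b)$. Both lie in $[0,1)$ by validity. Let $\omega_t$ be $1$ if $y_t\ge3b$, and $0$ otherwise. Rule (2) gives
$$\xi_{t+1}=\xi_t+a_1/b-\omega_t,\qquad\eta_{t+1}=\eta_t+\theta_1-\omega_t .$$
Hence $\delta_t=\xi_t-\eta_t$ satisfies $\delta_t=\delta_0+t(a_1/b-\theta_1)$. Since $|\delta_0|,|\delta_T|<1$, we get $|a_1/b-\theta_1|\le2/T\le\varepsilon$. It also follows that any two of $\delta_0,\dots,\delta_W$ differ by at most $\gamma$.

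For some $t\le W$ we have $\eta_t<\gamma$, and then $\delta_t>-\gamma$. For some $t\le W$ we have $\eta_t>1-\gamma$, and then $\delta_t<\gamma$. Therefore $|\delta_t|<2\gamma$ for all $t\le W$.

Let $2\le i\le k$. Choose $t\le W$ with $\theta_i-\gamma<\eta_t<\theta_i$. Then $y_t<r_ib$, so guard (1) gives $a_i/b>\xi_t>\theta_i-3\gamma$. Next choose $t\le W$ with $\theta_i<\eta_t<\theta_i+\gamma$. Guard (1) now gives $a_i/b\le\xi_t<\theta_i+3\gamma$. ∎

*Proof of Lemma 6.* It suffices to treat one affine piece, on which $\lambda(p,n)=\Lambda p+n\alpha+\alpha'$ for a rational matrix $\Lambda$ and rational vectors $\alpha,\alpha'$. The matrix has $k+1$ rows and $k$ columns, so some nonzero $c\in\mathbb Z^{k+1}$ satisfies $c^{\mathsf T}\Lambda=0$. Valid states have $n\ge1$. With $C=|c\cdot\alpha|+|c\cdot\alpha'|$, we thus have
$$|c\cdot\lambda(p,n)|\le Cn .$$

Let $\Delta=|c\cdot(1,\theta_1,\dots,\theta_k)|$, which is positive by linear independence. Choose $\varepsilon>0$ with $(C+\|c\|_1)\varepsilon<\Delta$, and take $T$ from Lemma 5. If $T$ consecutive work steps were possible at input $n$ and level $\lambda(p,n)=(b,a_1,\dots,a_k)$, then
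$$\Delta\le\frac{|c\cdot\lambda(p,n)|}{b}+\|c\|_1\varepsilon\le(C+\|c\|_1)\varepsilon<\Delta,$$
a contradiction. ∎

### A.4 Proof of Theorem 7

**Shallowness and part 1.** Let $R'$ and $\psi$ be as in Definition 4.1. Let $\lambda(p,n)$ be the least level of a valid state of $\psi_p$ with input $n$, if there is one. This is a Presburger partial function. Take $T$ from Lemma 6.

Fix $p$ and $n$. Let $P$ be the set of valid states with input $n$ that reach $\psi_p$ along $R'_p$, and assume it is nonempty. Levels never increase, so the least level in $P$ is $\lambda(p,n)$.

A shortest trace to $\psi_p$ from a state of $P$ at that level contains no drop. It contains at most one restart, because all restarts at this input and level have the same target. Its length is therefore at most $2(T-1)+1$. This applies in particular to the $\prec$-least state $\mu$ of $P$.

Let $s\in P\setminus\psi_p$ be at a higher level. It has an $R'_p$-successor $s'\in P$, and $\mu\preceq s'$. The step $s\to\mu$ is a drop, so it belongs to the initial relation $R'_p$. Hence $s$ reaches $\psi_p$ within $2T$ steps.

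Invalid states have no steps. So $\mathcal B_k$ is $k$-shallow, and Lemmas 2 and 3 give part 1.

**Part 2.** A cycle contains no drop. It cannot consist of work steps alone, since they increase $z$. So it contains a restart, and the partial function $\ell\mapsto\mathit{start}(2^e,\ell)$ is a cut of the refinement by $\phi^e$. By Lemma 3, $\ell\mapsto[\mathit{start}(2^e,\ell),o]$ is such a cut for $\mathcal B_k^\flat$.

**Part 3.** The input never changes, so by Lemma 3 it suffices to treat $\mathcal B_k$.

An infinite trace with input $2^e$ has finitely many drops. After the last one it has infinitely many restarts, because work steps increase $z$ and $z\le b$. Between two consecutive restarts, it simulates $U$ from $q_0$ with counters $(e,0)$ until $q_h$ is reached. So $e\in H$.

Conversely, suppose $U$ halts on $e$ after $h$ steps. Let $b$ be a multiple of $3^h$, and put $a_i=\lfloor\theta_ib\rfloor$. For $0\le t\le h$, define
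$$\eta_t=t\theta_1-\lfloor t\theta_1\rfloor,\qquad x_t=ta_1-\lfloor t\theta_1\rfloor b,\qquad y_t=6^{\eta_t}b=\frac{2^tb}{6^{\lfloor t\theta_1\rfloor}} .$$
The values $x_t$ and $y_t$ are integers that obey (2). Also $(x_0,y_0)=(0,b)$ and $b\le y_t<6b$.

As $b$ grows, $x_t/b$ tends to $\eta_t$ and $a_i/b$ tends to $\theta_i$. For $t\ge1$, linear independence gives $\eta_t\notin\{0,\theta_2,\dots,\theta_k\}$. So for large $b$, both $0\le x_t<b$ and guard (1) hold at $t=1,\dots,h$. They also hold at $t=0$, where both sides of (1) are true.

For large $b$ we further have $1\le a_i<b$ and $21^h2^e\le b$, so the remaining validity conditions hold. Hence $h$ work steps lead from $\mathit{start}(2^e,(b,a_1,\dots,a_k))$ to control state $q_h$. A restart closes a cycle, and its states satisfy $\mathbf{EG}\phi^e$.

**Part 4.** The input never changes, so the solution of $\mathbf{EG}\phi^e$ is the intersection of $\phi^e$ with the solution of $\mathbf{EG}\,\mathit{true}$. If the latter were Presburger definable, part 3 would make $H$ decidable. ∎
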